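# Is One Integral Enough to Analyze Pessimism in Offline RL?

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Jin, Yang, and Wang on pessimistic value iteration (PEVI) for offline reinforcement learning (RL). The theorem states that, in a linear Markov decision process (MDP), an elliptical penalty dominates the Bellman estimation error with high probability. The suboptimality of PEVI is then at most twice the expected total penalty along an optimal policy. The dataset may be collected adaptively and need not cover the state-action space.

Our proof replaces the self-normalized concentration inequality and the covering argument by a single integral over a ball. Its only probabilistic tools are Hoeffding's lemma and Markov's inequality. The algorithm, assumptions, and rate are unchanged, and the absolute constant can be taken to be $4$. We also give short proofs of the two companion results, the bound for general MDPs and the information-theoretic lower bound.

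## 1 Introduction

An offline learner must choose a policy from recorded trajectories, with no opportunity to test its choice. Pessimism addresses this by lowering each estimated value according to its uncertainty. For linear MDPs with dimension $d$ and horizon $H$, Jin, Yang, and Wang (2021), henceforth JYW, proved that a penalty of scale $dH$, up to a logarithmic factor, suffices (their Theorem 4.4). Two kinds of dependence make this difficult:

- (i) each state-action pair in the dataset may depend on earlier observations, and
- (ii) the regression target at each step is a value function fitted to the same dataset.

JYW treat these separately. They handle (i) with a self-normalized inequality for vector-valued martingales, and (ii) by applying that inequality on a cover of a class of value functions. The size of the cover depends on the penalty, which must in turn dominate the resulting bound. This suggests the following question:

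> *Can one elementary argument handle both kinds of dependence at once?*

We show that it can. The argument has three parts.

1. One identity for ridge regression bounds the estimation error by the *overfit*, the amount by which the fitted function beats the true regression function on the sample. The same identity bounds the fitted weights.
2. For a predictor and a target fixed in advance, the rescaled overfit has exponential moment at most one. We integrate this bound over a ball that parametrizes the predictor and the target together.
3. If PEVI overfit badly, so would every parameter in a small ball around its own, and the integral would be too large.

The proof constructs no cover and uses no vector concentration, determinant estimate, or self-referential choice of constants. Like JYW, we assume only that the data are generated by the underlying MDP. We do not treat their kernel extension, which analyzes a different algorithm with data splitting.

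### 1.1 Related Works

The proof in JYW rests on three imported results: the self-normalized inequality of Abbasi-Yadkori et al. (2011), the covering number bound of Jin et al. (2020), and the value difference lemma of Cai et al. (2020). Combining the first two remains the standard way to analyze value iteration in linear MDPs; see, e.g., Xiong et al. (2023) and Lin et al. (2026). We use none of the three.

The closest alternative bounds the in-sample error of least squares directly. It goes back to Russo and Van Roy (2013) and is applied to optimistic value iteration by Wang et al. (2020) and Foster and Rakhlin (2023, Lemmas 9.2–9.4). We borrow this starting point. In particular, the loss difference in Section 3 appears in Antos et al. (2008), and Lemma 3.2 is a standard estimate. That route goes on to build covers of function classes, bound their sizes, take a union bound, and pass from the covers back to the classes. Only the last of these steps has a counterpart here, namely Equation (5.3). The others are replaced by the ratio of the volumes of two balls, the same fact that underlies covering number bounds.

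Integrating an exponential moment bound is known as the method of mixtures. The use of a uniform prior and a small copy of its support comes from Blum and Kalai (1999). Lee et al. (2024) apply it to confidence sets for generalized linear models, where (ii) does not arise. Dann et al. (2021) use prior mass on value functions to analyze a posterior sampling algorithm. Our contribution is to mix jointly over the regression weight, the next-step weight, and the penalty matrix, and to show that this proves the full theorem for PEVI without modifying the algorithm. Comparing penalties through matrix square roots is also a known device; see, e.g., Yu et al. (2026, Appendix G).

The telescoping in Section 5.1 is standard; see, e.g., Rashidinejad et al. (2021). Section 5.3 applies Le Cam's two-point method (Tsybakov, 2009) to a variant of the hard instance of JYW. We change the dataset so that their concentration and truncation steps are unnecessary.

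## 2 Preliminaries

This section fixes the model and the assumption on the data. We write $[n]=\{1,\dots,n\}$, $\|w\|_M=(w^\top Mw)^{1/2}$, and $[t]_0^b=\max\{0,\min\{t,b\}\}$. Unadorned norms are Euclidean.

### 2.1 Episodic MDP and Performance Metric

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernels $\mathcal P_h$, and possibly random rewards $r_h\in[0,1]$. The value of a policy $\pi$ and the Bellman operator at step $h$ are

$$
V_1^\pi(x)=\mathbb E_\pi\Big[\sum_{h=1}^H r_h\,\Big|\,s_1=x\Big],\qquad
(\mathbb B_hV)(x,a)=\mathbb E\big[r_h+V(s_{h+1})\,\big|\,s_h=x,\ a_h=a\big].
$$

For an optimal policy $\pi^*$, let $\mathrm{SubOpt}(\pi;x)=V_1^{\pi^*}(x)-V_1^\pi(x)$. The expectation $\mathbb E_\pi$ is always over a fresh trajectory, with the dataset held fixed. We adopt the usual conventions that greedy policies exist and that suprema over actions are measurable in the state.

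**Definition 2.1 (Linear MDP).** The MDP is linear with a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if

$$
\mathcal P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot),\qquad \mathbb E[r_h\mid s_h=x,\ a_h=a]=\phi(x,a)^\top\theta_h
$$

for vector measures $\mu_h$ and vectors $\theta_h$, where $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\int\|\mu_h(\mathrm dx)\|\le\sqrt d$.

The upper bound uses only one consequence of this definition. For every $V:\mathcal S\to[0,H-1]$, the vector $w_h^V=\theta_h+\int V\,\mathrm d\mu_h$ satisfies

$$
\mathbb B_hV=\phi^\top w_h^V,\qquad \|w_h^V\|\le H\sqrt d. \tag{2.1}
$$

### 2.2 Offline Data Collecting Process

The dataset $\mathcal D$ contains $K\ge1$ trajectories. At step $h$, trajectory $\tau$ records a state-action pair $z_h^\tau=(x_h^\tau,a_h^\tau)$, a reward $r_h^\tau$, and a next state $x_{h+1}^\tau$.

**Definition 2.2 (Compliance, after JYW).** Let $\mathcal F_h^\tau$ be the $\sigma$-algebra generated by $\{z_h^j\}_{j\le\tau}$ and $\{(r_h^j,x_{h+1}^j)\}_{j<\tau}$. The dataset is compliant with the MDP if, for all $h$ and $\tau$, the conditional law of $(r_h^\tau,x_{h+1}^\tau)$ given $\mathcal F_h^\tau$ is the law of the step-$h$ reward and next state at $z_h^\tau$.

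## 3 What Causes Estimation Error?

This section reduces the error of one Bellman regression to a scalar. Fix a linear MDP and a step $h$, and set

$$
\phi_\tau=\phi(z_h^\tau),\qquad \Lambda_h=I+\sum_{\tau=1}^K\phi_\tau\phi_\tau^\top,\qquad R=H\sqrt K.
$$

A target $V:\mathcal S\to[0,H-1]$ gives the responses $y_\tau(V)=r_h^\tau+V(x_{h+1}^\tau)\in[0,H]$. For $u\in\mathbb R^d$, define the noise vector $\epsilon(V)\in\mathbb R^K$ and the residual vector $\rho(u,V)\in\mathbb R^K$ by

$$
\epsilon_\tau(V)=y_\tau(V)-(\mathbb B_hV)(z_h^\tau),\qquad \rho_\tau(u,V)=y_\tau(V)-\phi_\tau^\top u.
$$

The *overfit* of the pair $(u,V)$ is

$$
G_h(u,V)=\|\epsilon(V)\|^2-\|\rho(u,V)\|^2.
$$

The first lemma is deterministic, so it applies to targets that depend on the data.

**Lemma 3.1 (Decomposition of Estimation Error).** For any target $V$, the minimizer $\widehat w$ of $L(u)=\|\rho(u,V)\|^2+\|u\|^2$ satisfies

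$$
\|\widehat w-w_h^V\|_{\Lambda_h}^2\le G_h(\widehat w,V)+dH^2.
$$

Moreover, $\|\widehat w\|_{\Lambda_h}$, $\|\rho(\widehat w,V)\|$, and $\|\epsilon(V)\|$ are all at most $R$.

*Proof.* The function $L$ is quadratic with Hessian $2\Lambda_h$, so

$$
L(u)=L(\widehat w)+\|u-\widehat w\|_{\Lambda_h}^2\ \ge\ \|\rho(\widehat w,V)\|^2+\|u-\widehat w\|_{\Lambda_h}^2.
$$

At $u=w_h^V$, Equation (2.1) gives $L(u)\le\|\epsilon(V)\|^2+dH^2$, which proves the first claim. At $u=0$, we have $L(0)\le KH^2=R^2$, which bounds $\|\widehat w\|_{\Lambda_h}$ and $\|\rho(\widehat w,V)\|$. Finally, $|\epsilon_\tau(V)|\le H$ for every $\tau$. ∎

The second lemma says that a pair chosen in advance rarely overfits. It uses Hoeffding's lemma (Hoeffding, 1963): if $Y\in[0,H]$, then $\mathbb E\,e^{t(Y-\mathbb EY)}\le e^{t^2H^2/8}$ for all $t\in\mathbb R$.

**Lemma 3.2 (Overfit of a Fixed Pair).** If $\mathcal D$ is compliant and $(u,V)$ is deterministic, then $\mathbb E_{\mathcal D}\exp\big(2G_h(u,V)/H^2\big)\le1$.

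*Proof.* The difference $b_\tau=\epsilon_\tau-\rho_\tau=\phi_\tau^\top u-(\mathbb B_hV)(z_h^\tau)$ is $\mathcal F_h^\tau$-measurable, and $G_h=\sum_\tau(2b_\tau\epsilon_\tau-b_\tau^2)$. By compliance, $\epsilon_\tau=y_\tau-\mathbb E[y_\tau\mid\mathcal F_h^\tau]$. Hoeffding's lemma with $t=4b_\tau/H^2$ gives

$$
\mathbb E\Big[\exp\big(2(2b_\tau\epsilon_\tau-b_\tau^2)/H^2\big)\,\Big|\,\mathcal F_h^\tau\Big]\le1.
$$

The summands with index below $\tau$ are $\mathcal F_h^\tau$-measurable. Conditioning successively for $\tau=K,\dots,1$ proves the lemma. ∎

## 4 One Integral Is Enough

This section states the algorithm and the three results. Theorem 4.4 is the main theorem, and all proofs are in Section 5.

### 4.1 Pessimistic Value Iteration: General MDP

PEVI starts from $\widehat V_{H+1}=0$. For $h=H,\dots,1$, it computes from $\mathcal D$ an estimate $\widehat{\mathbb B}_h\widehat V_{h+1}$ and a penalty $\Gamma_h$, and sets

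$$
\widehat Q_h=\big[\widehat{\mathbb B}_h\widehat V_{h+1}-\Gamma_h\big]_0^{H-h+1},\qquad \widehat V_h(x)=\max_{a\in\mathcal A}\widehat Q_h(x,a).
$$

It returns a policy $\widehat\pi$ that is greedy for $\widehat Q_h$ at each step.

**Definition 4.1 ($\xi$-Uncertainty Quantifier, after JYW).** The penalties $\{\Gamma_h\}_{h=1}^H$ form a $\xi$-uncertainty quantifier if the following event has probability at least $1-\xi$:

$$
\mathcal E=\Big\{\big|\widehat{\mathbb B}_h\widehat V_{h+1}-\mathbb B_h\widehat V_{h+1}\big|\le\Gamma_h\ \text{ on }\mathcal S\times\mathcal A,\text{ for all }h\in[H]\Big\}.
$$

**Theorem 4.2 (Suboptimality for General MDP).** On $\mathcal E$, every $x\in\mathcal S$ satisfies

$$
\mathrm{SubOpt}(\widehat\pi;x)\le2\sum_{h=1}^H\mathbb E_{\pi^*}\big[\Gamma_h(s_h,a_h)\,\big|\,s_1=x\big].
$$

### 4.2 Pessimistic Value Iteration: Linear MDP

**Definition 4.3 (Linear PEVI).** With regularization $\lambda=1$ and scale $\beta>0$, linear PEVI uses $\widehat{\mathbb B}_h\widehat V_{h+1}=\phi^\top\widehat w_h$ and $\Gamma_h=\beta\|\phi\|_{\Lambda_h^{-1}}$, where

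$$
\widehat w_h=\operatorname*{arg\,min}_{u\in\mathbb R^d}\ \sum_{\tau=1}^K\big(r_h^\tau+\widehat V_{h+1}(x_{h+1}^\tau)-\phi(z_h^\tau)^\top u\big)^2+\|u\|^2.
$$

The uncertainty along the optimal policy is measured by

$$
U(x)=\sum_{h=1}^H\mathbb E_{\pi^*}\Big[\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}\,\Big|\,s_1=x\Big].
$$

**Theorem 4.4 (Suboptimality for Linear MDP).** Let $\mathcal D$ be compliant with a linear MDP, and let $\xi\in(0,1)$. Run linear PEVI with

$$
\beta\ge4dH\sqrt\zeta,\qquad\text{where }\zeta=\log(2dHK/\xi).
$$

Then (i) $\{\Gamma_h\}_{h=1}^H$ is a $\xi$-uncertainty quantifier, and (ii) on $\mathcal E$, we have $\mathrm{SubOpt}(\widehat\pi;x)\le2\beta\,U(x)$ for all $x\in\mathcal S$.

Taking equality in the condition on $\beta$ gives Theorem 4.4 of JYW with $c=4$. The proof yields two further facts.

**Explicit Threshold:** It suffices that $\beta\ge\beta_0$, where

$$
\beta_0^2=H^2\Big(d+7+d(d+2)\log(2K)+\tfrac12\log(H/\xi)\Big). \tag{4.1}
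$$

To compare the two conditions, note that $\zeta\ge\log2>2/3$, so $d+7\le8d^2\le12d^2\zeta$. The two logarithmic terms sum to at most $3d^2\zeta$. Hence $\beta_0\le4dH\sqrt\zeta$.

**One Event for All Scales:** The high-probability event in the proof does not involve $\beta$. The conclusions therefore hold simultaneously for all $\beta\ge\beta_0$, and $\beta$ may be selected from this range after seeing the data.

### 4.3 Minimax Optimality: Information-Theoretic Lower Bound

No algorithm can avoid the factor $U(x)$.

**Theorem 4.5 (Information-Theoretic Lower Bound).** Let $H\ge2$, $d\ge5$, and $K\ge1$. For every algorithm $\mathtt{Algo}$, there are a linear MDP, a state $x$, and a compliant data collecting process such that

$$
\mathbb E_{\mathcal D}\bigg[\frac{\mathrm{SubOpt}(\mathtt{Algo}(\mathcal D);x)}{U(x)}\bigg]\ge\frac1{32}.
$$

## 5 Proofs

### 5.1 Suboptimality of PEVI: General MDP

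*Proof of Theorem 4.2.* On $\mathcal E$, the function $\widehat{\mathbb B}_h\widehat V_{h+1}-\Gamma_h$ lies between $\mathbb B_h\widehat V_{h+1}-2\Gamma_h$ and $\mathbb B_h\widehat V_{h+1}$. The upper endpoint belongs to $[0,H-h+1]$, so truncation preserves both bounds:

$$
\mathbb B_h\widehat V_{h+1}-2\Gamma_h\le\widehat Q_h\le\mathbb B_h\widehat V_{h+1}.
$$

We always have $\widehat V_h(s_h)\ge\widehat Q_h(s_h,a_h)$, with equality under $\widehat\pi$. For trajectories started at $x$, it follows that

$$
\mathbb E_{\widehat\pi}\big[\widehat V_h(s_h)-\widehat V_{h+1}(s_{h+1})\big]\le\mathbb E_{\widehat\pi}[r_h],
$$

$$
\mathbb E_{\pi^*}\big[\widehat V_h(s_h)-\widehat V_{h+1}(s_{h+1})\big]\ge\mathbb E_{\pi^*}\big[r_h-2\Gamma_h(s_h,a_h)\big].
$$

Summed over $h$, both left-hand sides equal $\widehat V_1(x)$. Comparing the summed right-hand sides proves the theorem. ∎

### 5.2 Suboptimality of PEVI: Linear MDP

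*Proof of Theorem 4.4.* By Theorem 4.2, it suffices to prove (i).

Consider triples $p=(u,v,A)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{d\times d}$, with the norm $|p|=\|u\|+\|v\|+\|A\|_{\mathrm{op}}$. This space has dimension $m=d(d+2)$. Let $\nu$ be the uniform probability measure on the ball $\{|p|\le4R\}$, and define

$$
V_{h,p}(x)=\sup_{a\in\mathcal A}\big[\phi(x,a)^\top v-\|A\phi(x,a)\|\big]_0^{H-h},\qquad
Z_h=\int\exp\big(2G_h(u,V_{h,p})/H^2\big)\,\nu(\mathrm dp).
$$

Truncations and suprema are $1$-Lipschitz, and $\|\phi\|\le1$. For any other triple $p'=(u',v',A')$, we therefore have

$$
\|V_{h,p}-V_{h,p'}\|_\infty\le\|v-v'\|+\|A-A'\|_{\mathrm{op}}. \tag{5.1}
$$

In particular, the integrand is continuous in $p$, and hence jointly measurable in $p$ and $\mathcal D$. Lemma 3.2 and Tonelli's theorem give $\mathbb E_{\mathcal D}Z_h\le1$. By Markov's inequality, with probability at least $1-\xi$,

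$$
Z_1+\dots+Z_H\le H/\xi. \tag{5.2}
$$

Fix a dataset satisfying (5.2), a scale $\beta\ge\beta_0$, and a step $h$. The rest of the proof is deterministic.

**Step (i): PEVI lies well inside the ball.** If $h<H$ and $\beta\le R$, set

$$
\widehat p=\big(\widehat w_h,\ \widehat w_{h+1},\ \beta\Lambda_{h+1}^{-1/2}\big).
$$

Then $V_{h,\widehat p}=\widehat V_{h+1}$ by the definition of PEVI.

Otherwise, set $\widehat p=(\widehat w_h,0,0)$. The same equality holds because $\widehat V_{h+1}=0$. For $h=H$, this is the initialization. For $h<H$ and $\beta>R$, Lemma 3.1 and Cauchy–Schwarz give $\phi^\top\widehat w_{h+1}\le R\|\phi\|_{\Lambda_{h+1}^{-1}}\le\Gamma_{h+1}$.

In both cases $|\widehat p|\le3R$, by Lemma 3.1 and the fact that each Gram matrix dominates $I$.

**Step (ii): Nearby points overfit almost as much.** Let $\widehat\epsilon$, $\widehat\rho$, and $\widehat G$ be the noise, residual, and overfit of $(\widehat w_h,\widehat V_{h+1})$. Let $\epsilon$ and $\rho$ be the noise and residual of $(u,V_{h,p})$, where $|p-\widehat p|\le H/K$.

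By (5.1), the coordinates of $\epsilon-\widehat\epsilon$ are at most $2H/K$ in absolute value, and those of $\rho-\widehat\rho$ are at most $H/K$. Since $\|\widehat\epsilon\|,\|\widehat\rho\|\le R$ by Lemma 3.1, expanding the squares gives

$$
\|\epsilon\|^2\ge\|\widehat\epsilon\|^2-2R\cdot\frac{2H}{\sqrt K},\qquad
\|\rho\|^2\le\|\widehat\rho\|^2+2R\cdot\frac H{\sqrt K}+\frac{H^2}K.
$$

Subtracting and using $R=H\sqrt K$, we obtain

$$
G_h(u,V_{h,p})\ge\widehat G-7H^2\qquad\text{whenever }|p-\widehat p|\le H/K. \tag{5.3}
$$

**Step (iii): Compare volumes.** Since $|\widehat p|\le3R$ and $H/K\le R$, the ball in (5.3) lies in the support of $\nu$. By scaling, its measure is $(4K^{3/2})^{-m}\ge(2K)^{-2m}$. Restricting the integral to this ball yields

$$
H/\xi\ \ge\ Z_h\ \ge\ (2K)^{-2m}\exp\big(2\widehat G/H^2-14\big).
$$

Taking logarithms and applying Lemma 3.1, we get

$$
\big\|\widehat w_h-w_h^{\widehat V_{h+1}}\big\|_{\Lambda_h}^2\le\widehat G+dH^2\le H^2\Big(d+7+m\log(2K)+\tfrac12\log(H/\xi)\Big)=\beta_0^2.
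$$

By (2.1) and Cauchy–Schwarz,

$$
\big|\widehat{\mathbb B}_h\widehat V_{h+1}-\mathbb B_h\widehat V_{h+1}\big|\le\beta_0\|\phi\|_{\Lambda_h^{-1}}\le\Gamma_h\qquad\text{on }\mathcal S\times\mathcal A.
$$

As $h$ was arbitrary, (5.2) implies $\mathcal E$. ∎

### 5.3 Minimax Optimality of PEVI

#### 5.3.1 Construction of a Hard Instance

Let $n=\lfloor K/4\rfloor$ and $\delta=1/(2\sqrt{n+1})$.

**Linear MDP:** Take $\mathcal S=\{-1,0,1\}$ and $\mathcal A=\{-1,1\}$. For $\sigma\in\{-1,1\}$, define $\mathcal M_\sigma$ as follows. The reward at state $x$ is $(1+x)/2$, and the states $\pm1$ are absorbing. From state $0$, action $a$ leads to state $\pm1$ with probability $(1\pm\sigma a\delta)/2$.

This MDP is linear with $\mu_h(0)=0$ and

$$
\phi(x,a)=\frac{(1,\ x,\ a\mathbf 1\{x=0\})}{\sqrt2},\qquad
\theta_h=\frac{(1,1,0)}{\sqrt2},\qquad
\mu_h(\pm1)=\frac{(1,\ \pm1,\ \pm\sigma\delta)}{\sqrt2},
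$$

all padded with zeros to dimension $d$. The features are unit vectors that do not depend on $\sigma$, and $\sum_x\|\mu_h(x)\|=\sqrt{4+2\delta^2}\le\sqrt d$.

**Dataset:** Start $n$ trajectories from each of the state-action pairs $(0,1)$ and $(0,-1)$. Start $n$ more from state $1$, and the remaining $K-3n\ge n$ from state $-1$. Let all other actions be $1$, and draw the transitions independently. This dataset is compliant.

#### 5.3.2 Information-Theoretic Lower Bound

*Proof of Theorem 4.5.* Every feature $\phi$ reachable from state $0$ at step $h$ occurs at least $n$ times in the step-$h$ data. Thus $\Lambda_h\succeq I+n\phi\phi^\top$, so $\|\phi\|_{\Lambda_h^{-1}}\le(n+1)^{-1/2}=2\delta$. Hence $0<U(0)\le2H\delta$ for every realization of the data.

Let $P_\sigma$ be the law of $\mathcal D$ under $\mathcal M_\sigma$. Let $q_\sigma$ be the probability under $\mathcal M_\sigma$ that the learned policy takes the wrong first action $-\sigma$ at state $0$, averaged over the data and any internal randomness. The expected suboptimality is then $(H-1)\delta q_\sigma$.

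The only randomness in $\mathcal D$ consists of $2n$ independent binary transitions. Therefore

$$
q_1+q_{-1}\ge\sum_D\min\{P_1(D),P_{-1}(D)\}
\ge\frac12\Big(\sum_D\sqrt{P_1(D)P_{-1}(D)}\Big)^2
=\frac12(1-\delta^2)^{2n}\ge\frac14.
$$

The first inequality holds because the two action probabilities sum to one for each dataset. The second is Cauchy–Schwarz together with $\sum_D\max\{P_1(D),P_{-1}(D)\}\le2$. The last follows from $(1-\delta^2)^{2n}\ge1-2n\delta^2\ge1/2$.

Thus $q_\sigma\ge1/8$ for some $\sigma$. In that MDP, the expected ratio at $x=0$ is at least

$$
\frac{(H-1)\delta/8}{2H\delta}=\frac{H-1}{16H}\ge\frac1{32}.\qquad∎
$$
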